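\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ns}[1]{\left\Vert #1\right\Vert^{2}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Short Convergence Proofs for Finito and SAGA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a half-page proof of the convergence theorem for the Finito
algorithm in Defazio's thesis \emph{New Optimisation Methods for Machine
Learning}. Our Lyapunov function is the average of the objective over the
stored points, minus the usual quadratic lower bound evaluated at the
iterate. The proof needs no variance bound and has no constants to tune. It
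covers the full range of parameters in the thesis, improves the leading
constant, and does not require the big-data condition.

We also treat SAGA, the other principal algorithm of the thesis. Its two
linear rates and its $1/k$ rate for composite problems all follow from one
short inequality, at the original step sizes and with the same or better
constants.
\end{abstract}

\section{Introduction and Overview}

Fast incremental gradient methods minimise a sum of $n$ smooth, strongly
convex terms at a linear rate while evaluating one term per step.
\citet{thesis} develops two such methods, Finito and SAGA, which also
appeared in \citet{finito} and \citet{saga}. The first theorem of the thesis
says that Finito converges with factor $1-\frac{1}{2n}$ per step once $n$ is
at least twice the condition number. Its proof follows four Lyapunov terms
through six lemmas and a long sequence of cancellations.

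Our main purpose is to prove this theorem simply. Two observations remove
nearly all of the computation.
\begin{enumerate}
\item It is easier to follow the average of the objective over the stored
points than the objective at their average. The former is an upper bound on
the latter, and its expected change is known exactly.
\item A Finito step changes the quadratic lower bound on the objective by an
\emph{affine} function. That change is controlled separately for each sampled
index. What remains is convex, so only the mean of the step is needed.
\end{enumerate}
Since the thesis gives SAGA equal prominence, we reprove its convergence
theorems as well. The two proofs are independent of each other. They use only
textbook facts about convex functions, and no result of the thesis is assumed.

Section~\ref{sec:methods} states the algorithms and their rates, and
Section~\ref{sec:relation} discusses earlier analyses. The proofs are in
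Sections~\ref{sec:finito} and~\ref{sec:saga}.

\section{Incremental Gradient Methods}
\label{sec:methods}

\subsection{Problem setup}

Let $f=\frac1n\sum_{i=1}^{n}f_i$, where each
$f_i\colon\mathbb{R}^d\to\mathbb{R}$ is $\mu$-strongly convex and has an
$L$-Lipschitz gradient $f_i'$. Here $L>0$ and $0\le\mu\le L$. We write
\[
r_i(x)=f_i(x)-\frac{\mu}{2}\ns{x},\qquad r=\frac1n\sum_i r_i,\qquad
D_g(x,y)=g(x)-g(y)-\ip{g'(y)}{x-y}.
\]
Each $r_i$ is convex, so its gradient is monotone. We use the standard bound
\begin{equation}
\ns{g'(x)-g'(y)}\le 2K\,D_g(x,y)
\qquad\text{for }(g,K)=(r_i,L-\mu)\text{ or }(f_i,L),
\label{eq:coco}
\end{equation}
whose proof is recalled in Appendix~\ref{app}.

Both algorithms refer to a table of points $\phi_1^k,\dots,\phi_n^k$, with
mean $\bar\phi^k$. When a single step is analysed, quantities without a
superscript belong to step $k$, and $\E$ averages over the index $j$ drawn at
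that step, conditionally on the past. In convergence rates, $\E$ is
unconditional.

\subsection{The Finito algorithm}

\begin{alg}[Finito]
Start with $\phi_i^0=\phi^0$ for all $i$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $w^k=\bar\phi^k-\frac{1}{\alpha\mu n}\sum_i f_i'(\phi_i^k)$.
\item Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past.
\item Put $\phi_j^{k+1}=w^k$, and $\phi_i^{k+1}=\phi_i^k$ for $i\ne j$.
\end{enumerate}
\end{alg}

\begin{thm}
\label{thm:finito}
Let $\mu>0$, let $w^*$ minimise $f$, and suppose that
\begin{equation}
\alpha\ge 1+\frac{2(L-\mu)}{\mu n}.
\label{eq:alpha}
\end{equation}
Then for every $k\ge0$,
\[
\E\left[f(\bar\phi^k)\right]-f(w^*)\le
\left(1-\frac{1}{\alpha n}\right)^{k}\frac{1}{2\mu}\ns{f'(\phi^0)}.
\]
\end{thm}

The thesis assumes $\alpha\ge2$ and the \emph{big-data condition}
$n\ge\beta L/\mu$ with $\beta\ge2$, which together imply~\eqref{eq:alpha}. It
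obtains the same rate with the larger constant $(1-\frac{1}{2\alpha})/\mu$ in
place of $\frac{1}{2\mu}$. For $\alpha=\beta=2$ that constant is
$\frac{3}{4\mu}$. Theorem~\ref{thm:finito} therefore contains its
Theorems~3.1 and~3.14.

For any $n$, equality in~\eqref{eq:alpha} gives the factor
$1-\frac{\mu}{\mu n+2(L-\mu)}$. So reducing the step in proportion to the
failure of the big-data condition is sufficient, as the thesis anticipates in
its Section~3.1.2.

\subsection{The SAGA algorithm}

SAGA minimises $F=f+h$, where $h$ is proper, closed and convex. We assume
that $F$ has a minimiser $x^*$.

\begin{alg}[SAGA]
Start with $x^0$, and $\phi_i^0=x^0$ for all $i$. For $k=0,1,\dots$:
\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past.
\item With $v=f_j'(x^k)-f_j'(\phi_j^k)+\frac1n\sum_i f_i'(\phi_i^k)$, take the
proximal step
\[
x^{k+1}=\arg\min_y\left\{h(y)+\ip{v}{y}+\tfrac{1}{2\gamma}\ns{y-x^k}\right\}.
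\]
\item Put $\phi_j^{k+1}=x^k$, and $\phi_i^{k+1}=\phi_i^k$ for $i\ne j$.
\end{enumerate}
\end{alg}

\begin{thm}
\label{thm:saga}
Write $\Delta=D_f(x^0,x^*)$.
\begin{enumerate}
\item[(a)] Let $\mu>0$. Take either $\gamma=\frac{1}{2(\mu n+L)}$ and
$\rho=\gamma\mu$, or $\gamma=\frac{1}{3L}$ and
$\rho=\min\{\frac{1}{4n},\frac{\mu}{3L}\}$. Then
\[
\E\ns{x^k-x^*}\le(1-\rho)^k\left[\ns{x^0-x^*}+2\gamma n\Delta\right].
\]
\item[(b)] Let $\mu=0$ and $\gamma=\frac{1}{3L}$. For $k\ge1$ and
$\bar x^k=\frac1k\sum_{t=1}^k x^t$,
\[
\E\left[F(\bar x^k)\right]-F(x^*)\le\frac{3L\ns{x^0-x^*}+n\Delta}{k}.
\]
\end{enumerate}
\end{thm}

Part (a) is Theorem~4.7 of the thesis. Part (b) is its Theorem~4.8, with the
constants $20L$ and $10n$ reduced to $3L$ and $n$.

\section{Relation to Existing Analyses}
\label{sec:relation}

\subsection{Finito and MISO}

The closest argument to ours is the original one. From it we take the lower
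bound $R$, the idea of evaluating $R$ at the iterate, the formula for the
expected step, and the comparison of $R(w)$ with $R(\bar\phi)$ and $\min R$.
The new ingredients are the two observations in the introduction. Playing a
quadratic lower bound against function values through one convexity
inequality is familiar from the estimate sequences of \citet{nesterov}.

\citet{mairal} uses the same lower bound for the different step $\alpha=1$,
and obtains the factor $1-\frac{1}{3n}$ when $n\ge2L/\mu$. \citet{catalyst}
remove the big-data condition by modifying the algorithm. \citet{hu} obtain
quadratic Lyapunov functions for Finito by solving matrix inequalities.

The simplest earlier analysis that we know of is due to \citet{qian}. It
already dispenses with the big-data condition, and it needs strong convexity
only of $f$. It combines a recursion for the table error with a second moment
bound on the step, using a tuned weight. Its conclusion is a bound on
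$\E\ns{w^k-w^*}$, which reaches the factor $1-\frac{1}{2n}$ when
$n\ge(L_f+6L)/\mu$, where $L_f$ is the smoothness constant of $f$. It
therefore does not yield the theorem of the thesis, which starts at
$n=2L/\mu$.

\subsection{SAGA}

The usual short proof for SAGA follows the squared errors of the stored
gradients \citep{hofmann,gorbunov}. It uses smaller steps than the thesis,
for example $\frac{1}{6L}$ in the exposition of \citet{fareed}. The composite
case without strong convexity is given a separate argument, both in the
thesis and by \citet{khaled}. \citet{lei} simplify the convex analysis for
$h=0$, and they also view the update as a stochastic gradient step plus a
correction of mean zero. \citet{zhu} give a short proof of high probability
bounds for smooth, strongly convex problems.

For the linear rates we keep the Lyapunov function and the weighted Young
inequality of the thesis. We shift each term by its tangent at the optimum and
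by $\frac{\mu}{2}\ns{\cdot}$, a device that \citet{zhou} use to design
accelerated methods. Our contribution is Lemma~\ref{lem:saga}. Its proof is
about as long as the usual one for smaller steps, yet it gives the original
constants and covers the composite convex case at the same time.

\section{Finito Theory}
\label{sec:finito}

Throughout this section $\mu>0$, condition~\eqref{eq:alpha} holds, and
$\theta=1-\frac1\alpha\in[0,1)$. The table defines the quadratic
\begin{align}
R(x)&=\frac1n\sum_i\left[f_i(\phi_i)+\ip{f_i'(\phi_i)}{x-\phi_i}
+\frac{\mu}{2}\ns{x-\phi_i}\right]\nonumber\\
&=f(x)-\frac1n\sum_i D_{r_i}(x,\phi_i)\;\le\;f(x).
\label{eq:R}
\end{align}
The definition of $w$ says that
$\frac1n\sum_i f_i'(\phi_i)=\alpha\mu(\bar\phi-w)$, and a step moves $w$ by
\begin{equation}
w^{k+1}-w=\frac1n(w-\phi_j)-\frac{1}{\alpha\mu n}
\left[f_j'(w)-f_j'(\phi_j)\right].
\label{eq:step}
\end{equation}
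Differentiating~\eqref{eq:R} and averaging~\eqref{eq:step} therefore give
\begin{equation}
R'(w)=\theta\alpha\mu(\bar\phi-w),\qquad
\E[w^{k+1}]-w=-\frac{1}{\alpha\mu n}f'(w).
\label{eq:mean}
\end{equation}

\subsection{Main proof}

Our Lyapunov function is
\[
T=U-R(w),\qquad\text{where}\quad U=\frac1n\sum_i f(\phi_i).
\]
Note that $U$ evaluates the whole objective $f$ at each stored point.

\begin{thm}
\label{thm:descent}
Each Finito step satisfies $\E[T^{k+1}]\le\left(1-\frac{1}{\alpha n}\right)T$.
\end{thm}

\begin{proof}
Let $\delta=D_{r_j}(w,\phi_j)$ and $u=r_j'(w)-r_j'(\phi_j)$. By~\eqref{eq:R},
$\E[\delta]=f(w)-R(w)$, and replacing $\phi_j$ by $w$ adds an affine function
to $R$:
\[
R^{k+1}(x)-R(x)=\frac1n\left[D_{r_j}(x,\phi_j)-D_{r_j}(x,w)\right]
=\frac1n\left[\delta+\ip{u}{x-w}\right].
\]
Equation~\eqref{eq:step} reads
$w^{k+1}-w=\frac{\theta}{n}(w-\phi_j)-\frac{1}{\alpha\mu n}u$. Using in turn
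monotonicity of $r_j'$, the bound~\eqref{eq:coco} and
condition~\eqref{eq:alpha},
\[
\ip{u}{w^{k+1}-w}\ge-\frac{\ns{u}}{\alpha\mu n}
\ge-\frac{2(L-\mu)}{\alpha\mu n}\,\delta\ge-\theta\delta.
\]
Hence $R^{k+1}(w^{k+1})\ge R(w^{k+1})+\frac{\delta}{\alpha n}$. Bound $R$ below
by its tangent at $w$ and take expectations. By~\eqref{eq:mean},
\begin{equation}
\E\left[R^{k+1}(w^{k+1})\right]-R(w)\ge
\frac{\theta}{n}\ip{f'(w)}{w-\bar\phi}+\frac{f(w)-R(w)}{\alpha n}.
\label{eq:ascent}
\end{equation}
Convexity of $f$ gives $\ip{f'(w)}{w-\bar\phi}\ge f(w)-U$. A uniformly chosen
point of the table is replaced by $w$, so $\E[U^{k+1}]-U=\frac1n(f(w)-U)$.
Subtracting~\eqref{eq:ascent} from this identity,
\[
\E[T^{k+1}]-T\le\frac{f(w)-U}{\alpha n}-\frac{f(w)-R(w)}{\alpha n}
=-\frac{T}{\alpha n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finito}]
The quadratic $R$ has Hessian $\mu I$, and
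$w=\bar\phi-\frac{1}{\alpha\mu}R'(\bar\phi)$. So with
$c=\frac2\alpha-\frac{1}{\alpha^2}\in(0,1]$,
\[
R(w)=R(\bar\phi)-\frac{c}{2\mu}\ns{R'(\bar\phi)}
=(1-c)R(\bar\phi)+c\min R\le(1-c)f(\bar\phi)+cf(w^*).
\]
Since $U\ge f(\bar\phi)$, this gives $T\ge c\,[f(\bar\phi)-f(w^*)]$ at every
step. At step $0$ we have $U=R(\bar\phi)=f(\phi^0)$ and
$R'(\bar\phi)=f'(\phi^0)$, so the first equality gives
$T^0=\frac{c}{2\mu}\ns{f'(\phi^0)}$. Iterate Theorem~\ref{thm:descent} and
divide by $c$.
\end{proof}

\subsection{The original Lyapunov function}

The proof of the convergence rate is complete. The thesis also states its
intermediate descent inequality as a result, Theorem~3.12. That inequality is
not needed above, but it too follows from~\eqref{eq:ascent}. The four
Lyapunov terms of the thesis add up to $\tilde T=V-R(w)$, where
\[
V=f(\bar\phi)+\frac{\mu}{2n}\sum_i\ns{\bar\phi-\phi_i}
=r(\bar\phi)+\frac{\mu}{2n}\sum_i\ns{\phi_i}.
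\]

\begin{prop}
If $\alpha\ge2$ and $n\ge2L/\mu$, then
$\E[\tilde T^{k+1}]\le\left(1-\frac{1}{\alpha n}\right)\tilde T$.
\end{prop}

\begin{proof}
Let $\sigma=\frac{1}{2n}\sum_i\ns{w-\phi_i}$. As
$\bar\phi^{k+1}=\bar\phi+\frac1n(w-\phi_j)$, smoothness of $r$ gives
\[
n\left(\E[V^{k+1}]-V\right)\le Q+\frac{L-\mu}{n}\sigma,\qquad
Q=\ip{r'(\bar\phi)}{w-\bar\phi}+\frac{\mu}{2n}\sum_i\left(\ns{w}-\ns{\phi_i}\right).
\]
Convexity of $r$ gives $Q\le f(w)-V$. The last term of $Q$ equals
$\mu\ip{w}{w-\bar\phi}-\mu\sigma$, so monotonicity of $r'$ also gives
$Q\le\ip{f'(w)}{w-\bar\phi}-\mu\sigma$. Average these two bounds with weights
$\frac1\alpha$ and $\theta$. Since $\frac{L-\mu}{n}\le\frac{\mu}{2}\le\theta\mu$,
\[
\E[V^{k+1}]-V\le\frac{\theta}{n}\ip{f'(w)}{w-\bar\phi}+\frac{f(w)-V}{\alpha n}.
\]
Now subtract~\eqref{eq:ascent}.
\end{proof}

\section{SAGA Theory}
\label{sec:saga}

We first normalise the problem. Translate so that $x^*=0$. Then replace each
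$f_i$ by $D_{f_i}(\cdot,0)$, and $h$ by $h-h(0)+\ip{f'(0)}{\cdot}$. The linear
term added to $h$ cancels the change in $\ip{v}{\cdot}$, so the iterates are
the same. The objective becomes $F-F(x^*)$. Optimality of $x^*$ means that
$-f'(0)\in\partial h(0)$ in the original problem, so we may assume
\[
f_i(0)=0,\qquad f_i'(0)=0,\qquad f_i\ge0,\qquad h\ge h(0)=0.
\]
In particular $r_i(0)=0$ and $r_i'(0)=0$. The table average
$\Lambda=\frac1n\sum_i f_i(\phi_i)\ge0$ satisfies
\begin{equation}
\Lambda^0=\Delta,\qquad
\E[\Lambda^{k+1}]=\left(1-\frac1n\right)\Lambda+\frac1n f(x).
\label{eq:table}
\end{equation}

\begin{lem}
\label{lem:saga}
Let $\mu\ge0$, $0<\gamma<1/L$ and $q=1-\gamma\mu$. Then
\[
\E\left[\ns{x^{k+1}}+2\gamma h(x^{k+1})\right]\le
q\left[\ns{x}-2\gamma f(x)\right]+\frac{2\gamma^2L}{1-\gamma L}\,\Lambda.
\]
\end{lem}

\begin{proof}
Let $z=x-\gamma v$. Since $(z-x^{k+1})/\gamma\in\partial h(x^{k+1})$ and
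$h(0)=0$,
\[
2\gamma h(x^{k+1})\le2\ip{z-x^{k+1}}{x^{k+1}}\le\ns{z}-\ns{x^{k+1}}.
\]
So it suffices to bound $\E\ns{z}$. Write $z=qx-\gamma\,(r_j'(x)-b)$, where
$b=f_j'(\phi_j)-\E[f_j'(\phi_j)]$. Then $\E[b]=0$, and
$\E\ns{b}\le\E\ns{f_j'(\phi_j)}\le2L\Lambda$ by~\eqref{eq:coco}. Expand the
square, and use $\ns{a-b}\le\frac1t\ns{a}+\frac{1}{1-t}\ns{b}$ with
$t=\gamma L$:
\[
\E\ns{z}\le q^2\ns{x}-2\gamma q\ip{r'(x)}{x}
+\frac{\gamma}{L}\E\ns{r_j'(x)}+\frac{2\gamma^2L}{1-\gamma L}\,\Lambda.
\]
As $L-\mu\le qL$, the bound~\eqref{eq:coco} gives
\[
\ns{r_j'(x)}\le2qL\,D_{r_j}(0,x)=2qL\left[\ip{r_j'(x)}{x}-r_j(x)\right].
\]
The inner products cancel, and the first three terms sum to at most
$q^2\ns{x}-2\gamma q\,r(x)=q\,[\ns{x}-2\gamma f(x)]$.
\end{proof}

\subsection{Linear convergence for strongly convex problems}

\begin{proof}[Proof of Theorem~\ref{thm:saga}(a)]
Let $T=\ns{x}+2\gamma nq\Lambda$. Add $2\gamma nq$ times~\eqref{eq:table} to
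Lemma~\ref{lem:saga} and drop $h\ge0$. The terms in $f(x)$ cancel, leaving
\[
\E[T^{k+1}]\le(1-\gamma\mu)\ns{x}
+\left(1-\frac{1-\tau}{n}\right)2\gamma nq\Lambda,
\qquad\tau=\frac{\gamma L}{(1-\gamma L)q}.
\]
For both step sizes $\rho\le\gamma\mu$. So $\E[T^{k+1}]\le(1-\rho)T$ follows
once we check that $\tau\le1-n\rho$.
\begin{itemize}
\item If $\gamma=\frac{1}{3L}$, then $q\ge\frac23$, and
$\tau=\frac{1}{2q}\le\frac34\le1-n\rho$.
\item If $\gamma=\frac{1}{2(\mu n+L)}$, put $t=\gamma L\le\frac12$. Then
$q\ge1-n\rho=\frac12+t$, and $\tau\le2t/(\frac12+t)\le\frac12+t$.
\end{itemize}
Iterate, and use $\ns{x^k}\le T^k$ and $T^0\le\ns{x^0}+2\gamma n\Delta$.
\end{proof}

The Lyapunov function of the thesis is $T/(2\gamma nq)$, so its descent
inequality, Theorem~4.6, has been proved along the way.

\subsection{$1/k$ convergence for non-strongly convex problems}

\begin{proof}[Proof of Theorem~\ref{thm:saga}(b)]
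Now $q=1$, and the coefficient of $\Lambda$ in Lemma~\ref{lem:saga} is
$\gamma$. Let $T=\ns{x}+\gamma n\Lambda$. Adding $\gamma n$
times~\eqref{eq:table} to the lemma gives
\[
\gamma f(x)+2\gamma\,\E\left[h(x^{k+1})\right]\le T-\E[T^{k+1}].
\]
Take full expectations and sum over steps $0,\dots,k$. Since $f$, $h$ and $T$
are non-negative,
\[
\sum_{t=1}^{k}\E\left[f(x^t)+h(x^t)\right]\le\frac{T^0}{\gamma}
=3L\ns{x^0}+n\Delta.
\]
Divide by $k$ and apply Jensen's inequality to $F$.
\end{proof}

\section{Conclusion and Discussion}

Finito converges because, in expectation, each step closes a fraction
$\frac{1}{\alpha n}$ of the gap between the average objective value in the
table and the lower bound at the iterate. Smoothness enters that argument once,
to show that moving from $w^k$ to $w^{k+1}$ keeps a fraction $\frac1\alpha$ of
the amount by which the lower bound was raised. For SAGA, retaining the term
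$h(x^{k+1})$ in the proximal step lets one inequality serve both the strongly
convex and the convex case.

As in the thesis, the linear rates assume that each term is strongly convex,
and all the proofs use independent uniform sampling. They do not explain the
faster convergence that the thesis observes under a permuted access order.

\appendix
\section{Basic Convexity Theorems}
\label{app}

Strong convexity and smoothness give the usual quadratic bounds
$\frac{\mu}{2}\ns{x-y}\le D_{f_i}(x,y)\le\frac{L}{2}\ns{x-y}$. Also
$D_{r_i}(x,y)=D_{f_i}(x,y)-\frac{\mu}{2}\ns{x-y}$. Both cases
of~\eqref{eq:coco} thus follow from the next lemma
\citep[Theorem~2.1.5]{nesterov}.

\begin{lem}
Let $g$ be differentiable and $K\ge0$. If $0\le D_g(x,y)\le\frac{K}{2}\ns{x-y}$
for all $x,y$, then $\ns{g'(x)-g'(y)}\le2K\,D_g(x,y)$ for all $x,y$.
\end{lem}

\begin{proof}
Let $u=g'(x)-g'(y)$. For $t>0$,
\[
0\le D_g(x-tu,y)=D_g(x,y)-t\ns{u}+D_g(x-tu,x)
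\le D_g(x,y)-\left(t-\frac{Kt^2}{2}\right)\ns{u}.
\]
Take $t=1/K$, or let $t\to\infty$ if $K=0$.
\end{proof}

\end{document}
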